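\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{A Conditional Subvector Anderson--Rubin Test under Heteroskedasticity without Model Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test a subset of the coefficients in a linear instrumental variables model when the remaining coefficients may be weakly identified. Guggenberger, Kleibergen, and Mavroeidis (2024) use a powerful conditional Anderson--Rubin test when a covariance matrix lies in a shrinking neighborhood of the Kronecker products, and a less powerful test otherwise. We show that the conditional critical values can be used for every positive definite covariance matrix. Our input is a continuous critical value function that is valid in the homoskedastic Gaussian model and is bounded by, and tends to, the chi-square quantile. Its validity is known analytically for the chi-square quantile itself, and numerically for the tabulated conditional values. The resulting test involves no model selection and controls size in the Gaussian model with any known positive definite covariance matrix. For i.i.d.\ data, under moment and eigenvalue bounds, its asymptotic size equals the nominal size. It is asymptotically equivalent to the Kronecker test whenever the covariance matrix approaches a Kronecker product, at any rate. For every covariance matrix it is equivalent to the usual chi-square test when the identification strength diverges. We also remove two restrictions from the size theorem of Guggenberger et al. A variant of our test is asymptotically at least as powerful as their test along all parameter sequences, and strictly more powerful under weak instruments at every non-Kronecker covariance matrix in a small fixed neighborhood of the Kronecker products.
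\end{abstract}

\section{Introduction}

Applied work with instrumental variables (IVs) usually reports inference on one coefficient at a time. The other endogenous regressors then contribute nuisance parameters, and these may be weakly identified. Projection of the Anderson and Rubin (1949) (AR) test controls size in this situation but is conservative, see Dufour and Taamouti (2005). Under conditional homoskedasticity, Guggenberger, Kleibergen, Mavroeidis, and Chen (2012) (GKMC) reduce its degrees of freedom. Guggenberger, Kleibergen, and Mavroeidis (2019) (GKM19) lower the critical value further by letting it depend on a measure of identification strength. Under general heteroskedasticity, Chaudhuri and Zivot (2011) and Andrews (2017) use two-step procedures, among them the AR/AR test of the latter paper.

Guggenberger, Kleibergen, and Mavroeidis (2024) (GKM24) join these two lines of work. They extend GKM19 to covariance matrices with approximate Kronecker product (AKP) structure. A model selection step then chooses between this extension and the AR/AR test. Their main result, Corollary 3, bounds the asymptotic size of the combined test by the nominal size $\alpha$. It assumes a high-level condition on an estimator of the nuisance parameter, and it needs the AR/AR test to be run at a level $\alpha-\delta<\alpha$. The power gain is confined to a shrinking neighborhood of the Kronecker products (KPs). At any fixed covariance matrix that is not a KP, the combined test is eventually the AR/AR test.

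The main contribution of this paper is a test that uses the conditional critical values at every covariance matrix. It starts from any critical value function that satisfies Assumption CV below, whose main requirement is validity in the homoskedastic Gaussian model. The test is a fixed function of the reduced-form estimator and its covariance estimator. We prove the following.
\begin{enumerate}
\item[(i)] It has level $\alpha$ in the Gaussian model with any known positive definite covariance matrix. At a KP it coincides with the test from which it is built (Theorem \ref{th:gauss}).
\item[(ii)] For i.i.d.\ data and a fixed number of IVs, its asymptotic size is $\alpha$ on a parameter space, defined by moment and eigenvalue bounds, that contains the one in GKM24. Asymptotically it equals the AKP test of GKM24 along all AKP sequences. It equals the chi-square test with reduced degrees of freedom whenever the identification strength of the nuisance parameter diverges. Neither equivalence needs a rate condition (Theorem \ref{th:main}).
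\item[(iii)] Corollary 3 of GKM24 holds with $\delta=0$ and without the high-level condition. For $\delta>0$, their test is asymptotically dominated by a valid variant of ours (Theorem \ref{th:comp}).
\end{enumerate}
We do not claim that the test in (i) and (ii) dominates the AR/AR test when identification is weak and the covariance matrix is far from a KP. In that region the variant in (iii) uses the AR/AR test. All power comparisons in the paper are analytical.

The construction has two new ingredients. At each candidate value of the nuisance parameter, we rescale the orthogonalized Jacobian so that its covariance matrix is at least the identity. Its excess variance can then be regarded as part of the unknown mean, and the null distribution becomes a mixture of homoskedastic null distributions. Second, we discard candidate values with a large AR statistic. We pay for this step conditionally on the Jacobian, at a cost that vanishes near KP structure and under strong identification.

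The other ingredients are known. The conditioning argument and the orthogonalized Jacobian are due to Moreira (2003) and Kleibergen (2005). Andrews and Guggenberger (2019) standardize the Jacobian with a matrix of traces and use the smallest singular value of the moment vector and Jacobian taken together. Testing all candidate values in a first-step confidence set is the method of Chaudhuri and Zivot (2011) and Andrews (2017). Londschien and B\"uhlmann (2024) minimize a score statistic over the nuisance parameter in the homoskedastic model.

Among recent papers, Hoekstra and Windmeijer (2026) condition on the second-smallest root in place of the largest. They retain homoskedasticity or AKP structure and verify size numerically. Inoue, Jord\`a, and Kuersteiner (2025) state that the minimized robust AR statistic can be used with reduced degrees of freedom under general heteroskedasticity. Lee (2014) reports overrejection for such a test, and Moreira, Newey, and Sharifvaghefi (2026) use the projection critical value under weak identification. None of our results depends on this question. The tests in these last three papers have constant critical values, so they do not deliver the gains of GKM19.

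Section \ref{s:gauss} defines the test and treats the Gaussian model. Section \ref{s:asy} contains the asymptotic results and the comparison with GKM24. Section \ref{s:concl} concludes. All proofs are in the Appendix.

Notation: $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. For a $k\times l$ matrix $A$ with $l\le k$, the singular values are $\sigma_1(A)\ge\dots\ge\sigma_l(A)$. We put $\kappa_j(A):=\sigma_j(A)^2$ and $\kappa(A):=(\kappa_1(A),\dots,\kappa_l(A))$. Symmetric matrices are compared in the positive semidefinite order. The $\chi^2_k$ distribution has $u$-quantile $\chi^2_{k,u}$ and survival function $\bar F_k$. We write pd for positive definite and wpa1 for ``with probability approaching one''.

\section{Subvector AR Test with a General Covariance Matrix}\label{s:gauss}

The model is
\begin{equation}
y=Y\beta+W\gamma+\varepsilon,\qquad Y=Z\Pi_Y+V_Y,\qquad W=Z\Pi_W+V_W,
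\end{equation}
with $y\in\R^n$, $Y\in\R^{n\times m_Y}$, $W\in\R^{n\times m}$, and $Z\in\R^{n\times k}$. The dimensions $m_Y$, $m$, and $k$ are fixed, and $k>m\ge1$. Put $p:=m+1$. We test $H_0:\beta=\beta_0$ against $\beta\ne\beta_0$ at nominal size $\alpha\in(0,1)$. With $Y_0:=y-Y\beta_0$,
\begin{equation}
(Y_0,W)=Z\Theta+U,\qquad \Theta:=(\Pi_Y(\beta-\beta_0)+\Pi_W\gamma,\ \Pi_W)\in\R^{k\times p},
\end{equation}
where $U:=(\varepsilon+V_Y(\beta-\beta_0)+V_W\gamma,\ V_W)$. Under $H_0$ we have $\Theta(1,-\gamma')'=0$, so $\Theta$ has rank at most $m$.

In this section we observe a $k\times p$ matrix $X$ with
\begin{equation}\label{gauss}
\vc X\sim N(\vc M,\Sigma),\qquad \Sigma\text{ known and pd},
\end{equation}
and test whether $M$ has rank at most $m$. Later $X$ will be $n^{1/2}$ times the least squares estimator of $\Theta$.

Let $c_\infty:=\chi^2_{k-m,1-\alpha}$. We start from a test for the case $\Sigma=I_{kp}$ of the form
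\begin{equation}
\psi(A):=1\{\kappa_p(A)>c(\kappa_1(A),\dots,\kappa_m(A))\},\qquad A\in\R^{k\times p}.
\end{equation}

\noindent\textbf{Assumption CV:} The function $c$ maps $\{x\in[0,\infty]^m:x_1\ge\dots\ge x_m\}$ continuously into $[0,c_\infty]$, and $c(\infty,\dots,\infty)=c_\infty$. If $\Xi\in\R^{k\times p}$ has i.i.d.\ $N(0,1)$ entries and $M$ has rank at most $m$, then $\E\psi(M+\Xi)\le\alpha$.\medskip

\textbf{Examples. i)} The constant $c\equiv c_\infty$ satisfies the assumption for all $\alpha$, $k$, and $m$. This is the bound of GKMC. After a rotation, the first column of $M$ is zero. Then $\kappa_p$ is at most the squared distance from the first column to the span of the others, which is $\chi^2_{k-m}$.

\textbf{ii)} Let $c(x)=c_{1-\alpha}(x_1,k-m)$ be the interpolated critical value function of GKM19, with limit $c_\infty$ at infinity. The level condition is Theorem 2 and Corollary 4 of GKM19, for $\alpha\in\{1\%,5\%,10\%\}$ and $k-m\le20$. Their verification is partly numerical. GKM24 rely on the same input, and our proofs add no further numerical step.\medskip

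\textbf{Distance from KP structure:} For $b,\tilde b\in\R^p$ let
\[
\Sigma(\tilde b,b):=(\tilde b'\otimes I_k)\Sigma(b\otimes I_k),\qquad \Sigma(b):=\Sigma(b,b).
\]
With $e_1,\dots,e_p$ the coordinate vectors, let $H:=\Sigma(e_1)$, and let $G_0$ be the pd matrix with entries $\tr[H^{-1}\Sigma(e_j,e_l)]$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $(G_0\otimes H)^{-1}\Sigma$. Define $G:=\lambda_-G_0$ and $\eta=\eta(\Sigma):=\lambda_+/\lambda_--1$. Then
\begin{equation}\label{sandwich}
G\otimes H\le\Sigma\le(1+\eta)\,G\otimes H.
\end{equation}
The quantities $G$, $H$, and $\eta$ are continuous in $\Sigma$, and $\eta=0$ if and only if $\Sigma$ is a KP of a $p\times p$ and a $k\times k$ pd matrix. Put
\begin{equation}
\widetilde X:=H^{-1/2}XG^{-1/2},\qquad w:=\eta/(1+\eta)\in[0,1).
\end{equation}

\textbf{The rescaled Jacobian:} For $b\ne0$ define
\begin{equation}
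g(b):=\Sigma(b)^{-1/2}Xb,\qquad S:=\min_{\|b\|=1}\|g(b)\|^2.
\end{equation}
Thus $S$ is the minimized robust AR statistic. Choose $B=(B_1,\dots,B_m)$ so that $(b,B)$ is nonsingular. Let $J(b)\in\R^{k\times m}$ have columns
\[
\Sigma(b)^{-1/2}\{XB_j-\Sigma(B_j,b)\Sigma(b)^{-1}Xb\},\qquad j=1,\dots,m.
\]
It is uncorrelated with $g(b)$. The covariance matrix $V$ of $\vc J(b)$ is pd, with $k\times k$ blocks
\[
V_{jl}=\Sigma(b)^{-1/2}\{\Sigma(B_j,B_l)-\Sigma(B_j,b)\Sigma(b)^{-1}\Sigma(b,B_l)\}\Sigma(b)^{-1/2}.
\]
Let $\Omega\in\R^{m\times m}$ have entries $\tr(V_{jl})/k$, and define
\begin{equation}\label{defD}
N:=\frac{\Omega^{-1/2}}{\lambda_{\min}^{1/2}\{(\Omega^{-1/2}\otimes I_k)V(\Omega^{-1/2}\otimes I_k)\}},\qquad D(b):=J(b)N.
\end{equation}
The denominator ensures that
\begin{equation}\label{inflate}
\operatorname{Var}(\vc D(b))=(N\otimes I_k)V(N\otimes I_k)\ge I_{km}.
\end{equation}

\textbf{Definition of the test:} For $D\in\R^{k\times m}$ let
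\[
\pi(D):=\E\psi(\xi,D),\qquad \xi\sim N(0,I_k),
\]
where $(\xi,D)$ is the $k\times p$ matrix with first column $\xi$. This probability depends on $D$ only through its singular values. Define a first-step level $a$ and a shrinkage parameter $\tau$ by
\begin{equation}\label{defa}
a:=w\max\Big\{\alpha-\pi(D),\ \frac{\alpha}{1+\kappa_m(D)}\Big\},\qquad
\tau:=\frac{a-w(\alpha-\pi(D))}{\pi(D)},
\end{equation}
with $\tau:=0$ if $\pi(D)=0$. These definitions give
\begin{equation}\label{budget}
\frac{w\alpha}{1+\kappa_m(D)}\le a\le w\alpha,\qquad 0\le\tau\le w,\qquad a+(1-\tau)\pi(D)=w\alpha+(1-w)\pi(D).
\end{equation}
For $g\in\R^k$, let $h_\tau(g)$ be the nonnegative multiple of $g$ whose length solves
\begin{equation}\label{defh}
\bar F_k(\|h_\tau(g)\|^2)=\min\{1,\ \bar F_k(\|g\|^2)/(1-\tau)\}.
\end{equation}
Put
\begin{equation}
\Phi(g,D,w):=1\{\bar F_k(\|g\|^2)\le a\ \text{ or }\ \psi(h_\tau(g),D)=1\}.
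\end{equation}
The new test rejects when every candidate $b$ is rejected:
\begin{equation}\label{test}
\varphi(X,\Sigma):=\min_{\|b\|=1}\Phi(g(b),D(b),w).
\end{equation}
By Lemma \ref{l:pert} it does not depend on the choice of $B$. Its acceptance region is the projection of a Borel set, and hence universally measurable.

\begin{theorem}\label{th:gauss}
Suppose Assumption CV holds, and let $\Sigma$ be any pd matrix.

(a) If (\ref{gauss}) holds and $M$ has rank at most $m$, then $\E\varphi(X,\Sigma)\le\alpha$.

(b) If $\Sigma$ is a KP, then $\varphi(X,\Sigma)=\psi(\widetilde X)$ for every $X$.

(c) There is a continuous function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$, depending only on $k$ and $\alpha$, such that $\varphi(X,\Sigma)=1$ whenever $S^{1/2}>c_\infty^{1/2}+\omega(\eta(\Sigma))$.
\end{theorem}

\textbf{Comments. 1.} The function $\omega$ is given in (\ref{omega}).

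\textbf{2.} Parts (a) and (b) also hold for the simpler test $\min_b\psi(g(b),D(b))$, which corresponds to $w=0$. The first step is there for power. Away from KP structure, the singular values of $(g(b),D(b))$ contain a perturbation of order $\eta\|g(b)\|$. The first step removes those $b$ at which this perturbation is large. Replacing $g$ by $h_\tau(g)$ multiplies the conditional rejection probability of $\psi$ by exactly $1-\tau$, so no critical values at levels other than $\alpha$ are needed.

\textbf{3.} Like the AR/AR test, (\ref{test}) requires a global search over an $m$-dimensional set. The function $\pi$ does not involve $\Sigma$. For $m=1$ it is a function of one variable and can be tabulated in advance.

\section{Feasible Subvector Testing under Conditional Heteroskedasticity}\label{s:asy}

Let $(\varepsilon_i,Z_i',V_{Y,i}',V_{W,i}')$, $i=1,\dots,n$, be i.i.d.\ with distribution $F$, where the subscript $i$ denotes the $i$th row written as a column. Define
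\[
Q_F:=\E Z_iZ_i',\qquad R_F:=\E[U_iU_i'\otimes Q_F^{-1/2}Z_iZ_i'Q_F^{-1/2}],\qquad
\Sigma_F:=\E[U_iU_i'\otimes Q_F^{-1}Z_iZ_i'Q_F^{-1}].
\]
The dependence on $\beta$ and $\gamma$ through $U_i$ is suppressed. For constants $\delta_1,\delta_2>0$ and $K<\infty$, the parameter space is
\begin{align}
\mathcal F:=\{(\beta,\gamma,\Pi_W,\Pi_Y,F):\ &\E Z_iU_i'=0,\ \ \E\|U_i\otimes Z_i\|^{2+\delta_1}\le K,\ \ \E\|Z_i\|^{4+2\delta_1}\le K,\nonumber\\
&\lambda_{\min}(Q_F)\ge\delta_2,\ \ \lambda_{\min}(R_F)\ge\delta_2\}.\label{space}
\end{align}
The null space $\mathcal F_0$ is the subset with $\beta=\beta_0$, which we take to be nonempty. It contains the space $\mathcal F_{Het}$ in Corollary 3 of GKM24. That space also bounds $\gamma$ and a moment of $U_i\otimes Z_i$ of order greater than four, among other conditions.

Let $\widehat Q_n:=Z'Z/n$ and $\widehat\Theta_n:=(Z'Z)^{-1}Z'(Y_0,W)$, with residuals $\widehat U_i$. Define
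\begin{equation}
X_n:=n^{1/2}\widehat\Theta_n,\qquad
\widehat\Sigma_n:=\frac1n\sum_{i=1}^n\widehat U_i\widehat U_i'\otimes\widehat Q_n^{-1}Z_iZ_i'\widehat Q_n^{-1},\qquad
\varphi_n:=\varphi(X_n,\widehat\Sigma_n).
\end{equation}
Let $S_n$ be the statistic $S$ computed from $(X_n,\widehat\Sigma_n)$. We set $\varphi_n:=0$ if $\widehat Q_n$ or $\widehat\Sigma_n$ is singular, an event whose probability tends to zero.

To describe the AKP test of GKM24, let $\widehat G_n\otimes\widehat H_n$ be a KP of pd matrices that is closest in Frobenius norm to
\[
\widehat R_n:=(I_p\otimes\widehat Q_n^{1/2})\widehat\Sigma_n(I_p\otimes\widehat Q_n^{1/2}),
\]
with the upper left entry of $\widehat G_n$ equal to one. Put
\begin{equation}\label{akp}
\varphi_{AKP}:=\psi(\widehat H_n^{-1/2}\widehat Q_n^{1/2}X_n\widehat G_n^{-1/2}).
\end{equation}
With $c$ from Example ii), this is their test AR$_{AKP,\alpha}$.

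\subsection{Main result}

\begin{theorem}\label{th:main}
Suppose Assumption CV holds.

(a) The test $\varphi_n$ has asymptotic size $\alpha$, that is, $\limsup_{n\to\infty}\sup_{\mathcal F_0}\E\varphi_n=\alpha$.

(b) Along every sequence in $\mathcal F$ with $\eta(\Sigma_{F_n})\to0$, we have $\Pb(\varphi_n\ne\varphi_{AKP})\to0$.

(c) Along every sequence in $\mathcal F$ with $n^{1/2}\sigma_m(\Theta_n)\to\infty$, we have $\Pb(\varphi_n\ne1\{S_n>c_\infty\})\to0$.
\end{theorem}

\textbf{Comments. 1.} Parts (b) and (c) cover alternatives as well as the null. The condition in (b) says that the distance from $R_{F_n}$ to the KPs tends to zero, which is AKP structure as defined in GKM24. The condition in (c) holds whenever $n^{1/2}\sigma_m(\Pi_{Wn})\to\infty$.

\textbf{2.} The upper bound in (a) and part (c) use the i.i.d.\ assumption only through the convergence in (\ref{clt}). They therefore extend to dependent data whenever $X_n-n^{1/2}\Theta_n$ has centered nondegenerate normal limits along subsequences and $\widehat\Sigma_n$ is consistent for their covariance matrices.

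\subsection{Comparison with the model selection test}

Fix a first-step level $\alpha_1>0$ and a number $\delta\ge0$ with $\alpha_1+\delta<\alpha$. Put $c_\delta:=\chi^2_{k-m,1-\alpha+\delta}$. Let $\varphi_{Rob}$ be the AR/AR test at nominal size $\alpha-\delta$, as defined in Section 3.2 of GKM24. Let $HAR_n(\tilde\gamma)$ be the AR statistic for the moments $Z_i(Y_{0i}-W_i'\tilde\gamma)$, weighted by the inverse of their centered sample covariance matrix. We use one feature of the definition of $\varphi_{Rob}$:
\begin{equation}\label{arar}
HAR_n(\tilde\gamma)<c_\delta\ \text{ for some }\tilde\gamma\in\R^m\quad\Longrightarrow\quad\varphi_{Rob}=0.
\end{equation}
Indeed, such a $\tilde\gamma$ lies in the first-step confidence set because $c_\delta<\chi^2_{k,1-\alpha_1}$. The second-step statistic is at most $HAR_n(\tilde\gamma)$, and the second-step critical value is at least $c_\delta$.

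Given a selection rule $\iota_n\in\{0,1\}$, the test of GKM24 is
\begin{equation}
\varphi_{MS}:=\iota_n\varphi_{Rob}+(1-\iota_n)\varphi_{AKP}.
\end{equation}

\noindent\textbf{Assumption RT:} $\mathcal F_{Het}$ is a subset of $\mathcal F_0$ on which $\varphi_{Rob}$ has asymptotic size at most $\alpha$.\smallskip

\noindent\textbf{Assumption MS:} $\iota_n=1$ wpa1 along every sequence or subsequence in $\mathcal F$ on which $\eta(\Sigma_{F_n})$ is bounded away from zero.\smallskip

GKM24 obtain Assumption RT for their parameter space from Andrews (2017, Theorem 8.1). Their first selection rule is
\[
\iota_n=1\{n^{1/2}\|\widehat R_n^{-1/2}(\widehat G_n\otimes\widehat H_n-\widehat R_n)\widehat R_n^{-1/2}\|_{\rm Frob}>t_n\},
\]
with thresholds $t_n\to\infty$, $t_n=o(n^{1/2})$. It satisfies Assumption MS because $\widehat R_n$ is consistent. Part (a) below uses Assumption MS only on $\mathcal F_{Het}$, where it follows from the assumption of the same name in GKM24.

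\begin{theorem}\label{th:comp}
Suppose Assumptions CV, RT, and MS hold.

(a) For every $\delta\ge0$ as above, $\varphi_{MS}$ has asymptotic size at most $\alpha$ on $\mathcal F_{Het}$.

\noindent For the remaining parts let $\delta>0$, and fix $\eta_0>0$ such that $\omega<c_\delta^{1/2}-c_\infty^{1/2}$ on $[0,\eta_0]$.

(b) $\Pb(\varphi_n<\varphi_{MS})\to0$ along every sequence in $\mathcal F$ for which $\limsup\eta(\Sigma_{F_n})\le\eta_0$ or $n^{1/2}\sigma_m(\Theta_n)\to\infty$.

(c) Let $\varphi_n^+:=\varphi_n$ if $\eta(\widehat\Sigma_n)\le\eta_0$, and $\varphi_n^+:=\varphi_{Rob}$ otherwise. Then $\varphi_n^+$ has asymptotic size at most $\alpha$ on $\mathcal F_{Het}$, and $\Pb(\varphi_n^+<\varphi_{MS})\to0$ along every sequence in $\mathcal F$.

(d) Along every sequence in $\mathcal F$ for which $n^{1/2}\Theta_n$ converges and $\Sigma_{F_n}\to\Sigma$ with $0<\eta(\Sigma)<\eta_0$, we have $\liminf(\E\varphi_n-\E\varphi_{MS})>0$. The same holds for $\varphi_n^+$.
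\end{theorem}

\textbf{Comments. 1.} Part (a) strengthens Corollary 3 of GKM24 for their own test. They leave the case $\delta=0$ open. They also assume that the minimizer $\gamma_n^+$ of the AKP criterion satisfies $\gamma_n^+=O_p(1)$ and $n^{1/2}\Pi_{Wn}(\gamma_n^+-\gamma_n)=O_p(1)$. That assumption is not needed.

\textbf{2.} The radius $\eta_0$ does not depend on $n$. It is small, however, and it shrinks with $\delta$, because it guarantees an inclusion of rejection regions. The test $\varphi_n^+$ serves to show that $\varphi_{MS}$ can be improved uniformly. The test $\varphi_n$ involves neither $\eta_0$ nor $\delta$.

\textbf{3.} Near KP structure the gain has a lower bound that is free of $\delta$. Suppose $n^{1/2}\Theta_n\to M$ and $\Sigma_{F_n}\to G\otimes H$, at any rate, and let $\kappa^*:=\kappa(H^{-1/2}MG^{-1/2}+\Xi)$. Theorem \ref{th:main}(b) and Lemmas \ref{l:lim} and \ref{l:rob} give
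\[
\liminf(\E\varphi_n-\E\varphi_{Rob})\ge\Pb\{c(\kappa_1^*,\dots,\kappa_m^*)<\kappa_p^*<c_\infty\}.
\]
In Example ii) the right side is the whole power advantage of GKM19 over GKMC, which is positive. The selection step of GKM24 is designed to choose $\varphi_{Rob}$ once the distance from KP structure is of larger order than $t_n/n^{1/2}$, and it then gives up this advantage.

\section{Conclusion}\label{s:concl}

Critical values for the subvector AR test that are derived under homoskedasticity, and satisfy Assumption CV, can be used with any positive definite covariance matrix. No selection between covariance models is needed, and any future improvement of the homoskedastic critical values that satisfies the assumption carries over. Two questions remain. The first is how the new test compares with the AR/AR test under weak identification far from KP structure. The second is whether the rescaling in (\ref{defD}) also leads to a robust subvector likelihood ratio test. This matters because AR-type tests, including ours, are not efficient in strongly identified overidentified models.

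\appendix
\section{Appendix}

Section \ref{a:lem} collects three lemmas, and Section \ref{a:1} proves Theorem \ref{th:gauss}. Section \ref{a:lim} derives limits along subsequences. Sections \ref{a:2} and \ref{a:3} prove Theorems \ref{th:main} and \ref{th:comp}.

We use three standard facts about singular values. First, $|\sigma_j(A+E)-\sigma_j(A)|\le\|E\|$. Second, multiplying $A$ on either side by a nonsingular matrix changes $\sigma_j(A)$ by a factor between the extreme singular values of that matrix. Third, adding a column does not decrease $\sigma_j$. In particular,
\begin{equation}\label{interlace}
\sigma_m(g,D)-\|g\|\le\sigma_m(D)\le\sigma_m(g,D),\qquad \sigma_p(g,D)\le\|g\|.
\end{equation}

\subsection{Technical lemmas}\label{a:lem}

Write $T(b):=(g(b),D(b))$, $s_j:=\sigma_j(\widetilde X)$, and $\bar\eta:=\eta(1+\eta)^{3/2}$. By (\ref{sandwich}),
\begin{equation}\label{Ssp}
s_p^2/(1+\eta)\le S\le s_p^2.
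\end{equation}

\begin{lemma}\label{l:pert}
A change of $B$ multiplies $D(b)$ on the right by an orthogonal matrix. For all $X$, all pd $\Sigma$, and all $b\ne0$, with $g=g(b)$ and $T=T(b)$:

(a) $(1+\eta)^{-1}(s_j-\eta\|g\|/2)\le\sigma_j(T)\le(1+\eta)^{3/2}(s_j+\eta\|g\|/2)$ for $j=1,\dots,p$.

(b) $\sigma_p(T)\ge S^{1/2}-\bar\eta\|g\|^2/\max\{\|g\|,\sigma_m(T)\}$, where $0/0:=0$.
\end{lemma}

\noindent\textbf{Proof.} Replacing $B$ by $BA+bt'$, with $A$ nonsingular, replaces $J$ by $JA$ and $\Omega$ by $A'\Omega A$. Now $(A'\Omega A)^{-1/2}=A^{-1}\Omega^{-1/2}O$ for an orthogonal $O$. The denominator in (\ref{defD}) is therefore unchanged, and $D$ becomes $DO$.

A positive rescaling of $b$ leaves $T$ unchanged. For nonsingular $L$ and $A$, replace $X$ by $LXA$, $\Sigma$ by the corresponding covariance matrix, and $(b,B)$ by $A^{-1}(b,B)$. This multiplies $T$ on the left by an orthogonal matrix, since $(L\Sigma(b)L')^{-1/2}L=O\Sigma(b)^{-1/2}$ with $O$ orthogonal. It also leaves $S$ unchanged. Keeping the number $\eta$ fixed, we may thus assume that $X=\widetilde X$, that $I\le\Sigma\le(1+\eta)I$, and that $(b,B)$ is orthogonal.

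The eigenvalues of $\Sigma(b)$, and those of the Schur complement in the definition of $V$, then lie in $[1,1+\eta]$. Those of $V$ and $\Omega$ lie in $[(1+\eta)^{-1},1+\eta]$. The matrix in the denominator of (\ref{defD}) has trace $km$, so its smallest eigenvalue lies in $[(1+\eta)^{-2},1]$. Hence
\begin{equation}\label{Nb}
(1+\eta)^{-1/2}I\le N\le(1+\eta)^{3/2}I.
\end{equation}
Because $\|\Sigma-(1+\eta/2)I\|\le\eta/2$ and $B'b=0$,
\begin{equation}\label{cross}
\|\Sigma(Bu,b)\|\le\eta\|u\|/2\qquad\text{for all }u\in\R^m.
\end{equation}

(a) We have $T=\Sigma(b)^{-1/2}\{X(b,B)-(0,\Psi)\}\diag(1,N)$, where $\Psi u:=\Sigma(Bu,b)\Sigma(b)^{-1/2}g$. By (\ref{cross}), $\|\Psi\|\le\eta\|g\|/2$. The claim follows from (\ref{Nb}).

(b) Let $(u_0,u')'$ be a unit right singular vector of $T$ for $\sigma_p(T)$. Expanding $g=Te_1$ in the singular vectors gives $\|g\|^2\ge\sigma_m(T)^2(1-u_0^2)=\sigma_m(T)^2\|u\|^2$. Since also $\|u\|\le1$,
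\begin{equation}\label{ub}
\|u\|\,\|g\|\le\|g\|^2/\max\{\|g\|,\sigma_m(T)\}.
\end{equation}
Put $\tilde b:=u_0b+BNu\ne0$ and $\Gamma:=\Sigma(b)^{-1/2}\Sigma(BNu,b)\Sigma(b)^{-1/2}$. By (\ref{Nb}) and (\ref{cross}), $\|\Gamma\|\le\bar\eta\|u\|/2$. The definition of $D$ gives
\[
z:=\Sigma(b)^{-1/2}X\tilde b=(u_0I+\Gamma)g+Du,\qquad\text{so}\qquad\|z\|\le\sigma_p(T)+\|\Gamma\|\,\|g\|.
\]
Computing the variance of $z$ under (\ref{gauss}) and using (\ref{inflate}),
\[
\Sigma(b)^{-1/2}\Sigma(\tilde b)\Sigma(b)^{-1/2}\ge LL',\qquad L:=(u_0I+\Gamma,\ \|u\|I)\in\R^{k\times2k}.
\]
The matrix $(u_0I,\|u\|I)$ has orthonormal rows, so $\sigma_k(L')\ge1-\|\Gamma\|$. Therefore $(1-\|\Gamma\|)S^{1/2}\le\|z\|$. For $\|\Gamma\|<1$ this follows from $S^{1/2}\le\|g(\tilde b)\|$, and otherwise it is trivial. Since $S^{1/2}\le\|g\|$, we obtain $S^{1/2}\le\sigma_p(T)+2\|\Gamma\|\,\|g\|$. Now apply (\ref{ub}). $\square$\medskip

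Let $r(\tau):=(\chi^2_{k,\tau})^{1/2}$. This function is continuous and increasing on $[0,1)$, with $r(0)=0$.

\begin{lemma}\label{l:mix}
(a) The map $(\tau,g)\mapsto h_\tau(g)$ is continuous on $[0,1)\times\R^k$. It vanishes if and only if $\|g\|\le r(\tau)$. It satisfies $\|h_\tau(g)\|\le\|g\|$ and $\|g-h_\tau(g)\|\le r(\tau)$. If $\xi\sim N(0,I_k)$, then $h_\tau(\xi)$ is zero with probability $\tau$, and is $N(0,I_k)$ conditionally on being nonzero.

(b) Suppose Assumption CV holds. Let $g\sim N(0,I_k)$ be independent of $D$, and let $\vc D$ be normal with arbitrary mean and covariance matrix at least $I_{km}$. Then $\E\Phi(g,D,w)\le\alpha$ for every $w\in[0,1)$.
\end{lemma}

\noindent\textbf{Proof.} (a) The variable $\bar F_k(\|\xi\|^2)$ is uniform and independent of $\xi/\|\xi\|$. Given that it is below $1-\tau$, its ratio to $1-\tau$ is again uniform. This proves the distributional claim. The other claims are immediate from (\ref{defh}), except the bound on $\|g-h_\tau(g)\|$ when $\|g\|>r(\tau)$.

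For that bound, note that $\|\xi\|$ has a log-concave density. Hence $f(t):=-\log\bar F_k(t^2)$ is strictly increasing and convex, with $f(0)=0$, and so it is superadditive. Since $f(r(\tau))=-\log(1-\tau)$,
\[
f(\|g\|-r(\tau))\le f(\|g\|)-f(r(\tau))=f(\|h_\tau(g)\|).
\]
Thus $\|h_\tau(g)\|\ge\|g\|-r(\tau)$.

(b) We have $\psi(0,D)=0$ because $c\ge0$. By part (a) and (\ref{budget}),
\[
\E[\Phi(g,D,w)\mid D]\le a+(1-\tau)\pi(D)=w\alpha+(1-w)\pi(D).
\]
The matrix $D$ has the law of $D_1+D_0$, where $D_0$ has i.i.d.\ $N(0,1)$ entries and $D_1$ is an independent, possibly degenerate, normal matrix. Given $D_1$, the matrix $(\xi,D_1+D_0)$ has the law of $(0,D_1)+\Xi$, and $(0,D_1)$ has rank at most $m$. Assumption CV therefore gives $\E\pi(D)\le\alpha$. $\square$\medskip

The next lemma is a version of the eigenvalue limit results used by Andrews and Guggenberger (2019) and GKM19. We include a short proof.

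\begin{lemma}\label{l:roots}
Let $M_n$ be nonrandom $k\times l$ matrices, $l\le k$. Every subsequence has a further subsequence, an integer $0\le q\le l$, and an affine map $\Lambda$ from $\R^{k\times l}$ onto $\R^{(k-q)\times(l-q)}$ with the following property. Whenever $E_n\to E$, $L_n\to I_k$, and $\tilde L_n\to I_l$,
\[
\kappa(L_n(M_n+E_n)\tilde L_n)\to\kappa^*:=(\infty,\dots,\infty,\kappa(\Lambda(E))),
\]
with $q$ infinite entries. If $E$ is random and has a Lebesgue density, the finite entries of $\kappa^*$ have a joint Lebesgue density. If in addition $l=p$ and Assumption CV holds, then almost surely $\kappa_p^*\ne c(\kappa_1^*,\dots,\kappa_m^*)$ and
\[
\psi(L_n(M_n+E_n)\tilde L_n)\to\psi^*:=1\{\kappa_p^*>c(\kappa_1^*,\dots,\kappa_m^*)\}.
\]
\end{lemma}

\noindent\textbf{Proof.} Choose orthogonal $O_n$ and $\tilde O_n$ so that $O_n'M_n\tilde O_n$ is rectangular diagonal with entries $\sigma_j(M_n)$. Pass to a subsequence on which $O_n\to O$, $\tilde O_n\to\tilde O$, and each $\sigma_j(M_n)$ converges in $[0,\infty]$. Let $q$ be the number of infinite limits.

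Partition $A:=O_n'(M_n+E_n)\tilde O_n$ with a $q\times q$ upper left block. Then $A_{11}^{-1}\to0$, and $A_{12}$ and $A_{21}$ are bounded. The block $A_{22}$ converges to a fixed matrix plus the lower right block of $O'E\tilde O$. Call this limit $\Lambda(E)$. In the factorization
\[
A=\begin{pmatrix}I&0\\A_{21}A_{11}^{-1}&I\end{pmatrix}
\begin{pmatrix}A_{11}&0\\0&A_{22}-A_{21}A_{11}^{-1}A_{12}\end{pmatrix}
\begin{pmatrix}I&A_{11}^{-1}A_{12}\\0&I\end{pmatrix}
\]
the outer factors tend to identity matrices. They and $L_n,\tilde L_n$ change singular values by factors $1+o(1)$. This proves the convergence.

If $E$ has a density, so does $\Lambda(E)$. The law of $\kappa(\Lambda(E))$ is then absolutely continuous with respect to that of the eigenvalues of a nonsingular central Wishart matrix, which has a density. For $l=p$ and $q<p$, the equality $\kappa_p^*=c(\kappa_1^*,\dots,\kappa_m^*)$ confines the finite entries to the graph of a function, which is a null set. For $q=p$ the equality is impossible. Continuity of $c$ gives the last claim. $\square$

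\subsection{Proof of Theorem \ref{th:gauss}}\label{a:1}

(a) Take a unit vector $b$ with $Mb=0$. Then $g(b)\sim N(0,I_k)$ is independent of $D(b)$, and $\varphi\le\Phi(g(b),D(b),w)$. Apply (\ref{inflate}) and Lemma \ref{l:mix}(b).

(b) If $\eta=0$, then $w=a=\tau=0$, so $\Phi(g(b),D(b),0)=\psi(T(b))$. By Lemma \ref{l:pert}(a), $T(b)$ and $\widetilde X$ have the same singular values for every $b$.

(c) The case $\eta=0$ follows from (b) and (\ref{Ssp}). Let $\eta>0$. Let $\mathcal B$ be the set of unit vectors $b$ that pass the first step, that is, those with $\bar F_k(\|g(b)\|^2)>a$. All other $b$ have $\Phi=1$. Put
\[
C:=2k\log2+4\log\frac1{w\alpha},\qquad \sigma:=\sigma_m(T(b)).
\]
Markov's inequality gives $\bar F_k(x)\le2^{k/2}e^{-x/4}$. By (\ref{budget}) and (\ref{interlace}), $a\ge w\alpha/(1+\sigma^2)$. Therefore
\begin{equation}\label{first}
\|g(b)\|^2\le C+4\log(1+\sigma^2)\le C+4\sigma\qquad\text{for all }b\in\mathcal B.
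\end{equation}
Treating the cases $\|g\|\le C^{1/2}$ and $\|g\|>C^{1/2}$ separately, we get $\|g\|^2/\max\{\|g\|,\sigma\}\le C^{1/2}+4$. Lemmas \ref{l:pert}(b) and \ref{l:mix}(a) then give $\sigma_p(h_\tau(g),D)\ge S^{1/2}-\omega(\eta)$ on $\mathcal B$, where
\begin{equation}\label{omega}
\omega(\eta):=\bar\eta\,(C^{1/2}+4)+r(w),\qquad \omega(0):=0.
\end{equation}
Since $\eta C\to0$ as $\eta\to0$, the function $\omega$ is continuous. If $S^{1/2}>c_\infty^{1/2}+\omega(\eta)$, then $\kappa_p(h_\tau(g),D)>c_\infty\ge c$ on $\mathcal B$, so $\varphi=1$. $\square$

\subsection{Limits along subsequences}\label{a:lim}

For each convergence statement and each asymptotic upper bound below, it is enough to show that every subsequence of parameters has a further subsequence along which the statement holds. We pass to subsequences freely and keep the index $n$.

By (\ref{space}), $Q_F$ and $\Sigma_F$ lie in compact sets of pd matrices. We may thus assume that $Q_{F_n}\to Q$ and $\Sigma_{F_n}\to\Sigma$, and that the singular values of $M_n:=n^{1/2}\Theta_n$ converge in $[0,\infty]$. Write $X_n=M_n+E_n$, where $E_n=\widehat Q_n^{-1}n^{-1/2}Z'U$. Then
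\begin{equation}\label{clt}
\vc E_n\to_d\vc E\sim N(0,\Sigma),\qquad \widehat\Sigma_n\to_p\Sigma,\qquad \widehat Q_n\to_pQ.
\end{equation}
This follows from Lyapunov's central limit theorem and the weak law of large numbers for triangular arrays. The use of residuals in $\widehat\Sigma_n$ has no effect, because
\[
\frac1n\sum_{i=1}^n\|(\widehat U_i-U_i)\otimes Z_i\|^2\le\frac{\|E_n\|^2}{n^2}\sum_{i=1}^n\|Z_i\|^4=O_p(n^{-1}).
\]

The statistics $\varphi_n$, $S_n$, and $\varphi_{AKP}$ are functions of $(X_n,\widehat\Sigma_n,\widehat Q_n)$. When studying their joint law we use Skorokhod's representation, and assume that the convergence in (\ref{clt}) is almost sure. The quantities $\widetilde X_n$, $\eta_n$, $w_n$, $C_n$, and $\mathcal B_n$ are computed from $(X_n,\widehat\Sigma_n)$, while $G$, $H$, and $w$ are computed from $\Sigma$. Let $\hat b_n$ be a unit vector at which $S_n$ is attained.

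\begin{lemma}\label{l:lim}
Suppose Assumption CV holds. Along a further subsequence the following hold almost surely.

(a) $\kappa(\widetilde X_n)\to\kappa^*$ and $\psi(\widetilde X_n)\to\psi^*$, where $\kappa^*$ and $\psi^*$ are as in Lemma \ref{l:roots}. In particular, the law of $\kappa_p^*$ has no finite atom.

(b) If $\Sigma$ is a KP, then $S_n\to\kappa_p^*$ and $\varphi_{AKP}\to\psi^*$.

(c) If $\sigma_m(M_n)\to\infty$, then $S_n\to S^*$, where either $S^*=\infty$ or $S^*$ has a possibly noncentral $\chi^2_{k-m}$ law. The law is central if $M_n$ has rank $m$.
\end{lemma}

\noindent\textbf{Proof.} (a) Since $G$ and $H$ are continuous in $\Sigma$, we have $\widetilde X_n=L_nH^{-1/2}(M_n+E_n)G^{-1/2}\tilde L_n$ with $L_n\to I$ and $\tilde L_n\to I$. Apply Lemma \ref{l:roots}.

(b) The first claim follows from (\ref{Ssp}). Next, $\widehat R_n\to G\otimes Q^{1/2}HQ^{1/2}$, and its closest KP has the same limit. So $\widehat G_n\to G/G_{11}$ and $\widehat Q_n^{-1/2}\widehat H_n\widehat Q_n^{-1/2}\to G_{11}H$. The matrix in (\ref{akp}) has the same singular values as
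\[
(\widehat Q_n^{-1/2}\widehat H_n\widehat Q_n^{-1/2})^{-1/2}X_n\widehat G_n^{-1/2}.
\]
This has the form displayed in (a), so the limit is the same.

(c) If $\sigma_p(M_n)\to\infty$, then $S_n\to\infty$ by (\ref{Ssp}). Otherwise, let $v_n\to v$ be unit right singular vectors of $M_n$ for $\sigma_p(M_n)$. Then $\|X_nv_n\|$ is bounded. Because $\sigma_m(M_n)\to\infty$, any unit vectors $b_n$ with $\|X_nb_n\|$ bounded approach $\{v,-v\}$. This applies to $\hat b_n$. It also applies to the unit minimizers of $\|\Sigma(v)^{-1/2}X_nb\|$ and of $\|\Sigma(v)^{-1/2}M_nb\|$. At all these points $\widehat\Sigma_n(b_n)\to\Sigma(v)$, so
\[
S_n=(1+o(1))\,\kappa_p(\Sigma(v)^{-1/2}X_n).
\]
The proof of Lemma \ref{l:roots}, with $q=m$, gives the limit $\|\mu+O_2'\Sigma(v)^{-1/2}Ev\|^2$. Here $O_2$ is a nonrandom $k\times(k-m)$ matrix with orthonormal columns, and $\mu$ is nonrandom with $\|\mu\|=\lim\sigma_p(\Sigma(v)^{-1/2}M_n)$. Finally, $\Sigma(v)^{-1/2}Ev\sim N(0,I_k)$. $\square$\medskip

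We also need that
\begin{equation}\label{pilim}
\pi(D)\to\alpha,\quad a\to0,\quad\tau\to0\qquad\text{as }\sigma_m(D)\to\infty,\text{ uniformly in }w.
\end{equation}
To see this, apply the first part of Lemma \ref{l:roots} to $(0,D_n)+(\xi,0)$, where $\sigma_m(D_n)\to\infty$. The limit is $(\infty,\dots,\infty,\|O_2'\xi\|^2)$, whose last entry is $\chi^2_{k-m}$. Since $c(\infty,\dots,\infty)=c_\infty$, we get $\pi(D_n)\to\alpha$. The rest follows from (\ref{defa}).

\subsection{Proof of Theorem \ref{th:main}}\label{a:2}

We prove (c), then (b), then (a).\smallskip

\noindent\textbf{Part (c).} Fix a sample path on which the limits above hold and $S^*\ne c_\infty$. We show that $\varphi_n=1\{S^*>c_\infty\}$ for large $n$. Here $s_m=\sigma_m(\widetilde X_n)\to\infty$. For indices with $\eta_n=0$, the claim follows from Theorem \ref{th:gauss}(b), (\ref{Ssp}), and continuity of $c$. So assume $\eta_n>0$. Both $\eta_n$ and $\eta_nC_n$ are bounded.

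Suppose first that $S^*>c_\infty$. For $b\in\mathcal B_n$ and $\sigma=\sigma_m(T(b))$, Lemma \ref{l:pert}(a) and (\ref{first}) give
\[
(1+\eta_n)\sigma+\eta_n\sigma^{1/2}\ge s_m-\eta_nC_n^{1/2}/2.
\]
Hence $\sigma\to\infty$ uniformly on $\mathcal B_n$. By Lemma \ref{l:pert}(b) and (\ref{first}),
\[
\sigma_p(T(b))\ge S_n^{1/2}-\bar\eta_n\{C_n+4\log(1+\sigma^2)\}/\sigma=S_n^{1/2}-o(1)
\]
uniformly on $\mathcal B_n$.

Moreover, $\tau\to0$ uniformly on $\mathcal B_n$. If $\eta(\Sigma)=0$, this holds because $\tau\le w_n\to0$. If $\eta(\Sigma)>0$, then $C_n$ is bounded, so $\|g(b)\|=o(\sigma)$ uniformly by (\ref{first}). Then $\sigma_m(D(b))\to\infty$ by (\ref{interlace}), and (\ref{pilim}) applies. By Lemma \ref{l:mix}(a), for large $n$ we thus have $\kappa_p(h_\tau(g),D)>c_\infty$ on all of $\mathcal B_n$, and $\varphi_n=1$.

Suppose next that $S^*<c_\infty$. At $b=\hat b_n$, the value $\|g\|^2=S_n$ is bounded. Lemma \ref{l:pert}(a) and (\ref{interlace}) give $\sigma_m(D)\to\infty$. By (\ref{pilim}), $a\to0$, so $\hat b_n\in\mathcal B_n$ for large $n$. By (\ref{interlace}), $\kappa_p(h_\tau(g),D)\le S_n$, while the critical value tends to $c_\infty$. Hence $\varphi_n=0$ for large $n$.\smallskip

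\noindent\textbf{Part (b).} Now $\Sigma$ is a KP and $\eta_n\to0$. By Lemma \ref{l:lim}(b), it suffices to show that $\varphi_n\to\psi^*$ almost surely. If $\sigma_m(M_n)\to\infty$, then $\psi^*=1\{\kappa_p^*>c_\infty\}$ and $S^*=\kappa_p^*$, so the proof of (c) applies.

Otherwise $s_m$ is bounded. Indices with $\eta_n=0$ are covered by Theorem \ref{th:gauss}(b) and Lemma \ref{l:lim}(a). For the other indices, (\ref{first}) and Lemma \ref{l:pert}(a) give
\[
\|g(b)\|^2\le C_n+O(1)+o(1)\|g(b)\|\qquad\text{uniformly on }\mathcal B_n.
\]
So $\|g(b)\|\le C_n^{1/2}+O(1)$, and $\eta_n\|g(b)\|\to0$ uniformly on $\mathcal B_n$. Also $\tau\le w_n\to0$. Lemmas \ref{l:pert}(a) and \ref{l:mix}(a) show that $\kappa(h_\tau(g),D)\to\kappa^*$ in $[0,\infty]^p$, uniformly on $\mathcal B_n$. Since $\kappa_p^*\ne c(\kappa_1^*,\dots,\kappa_m^*)$, for large $n$ we have $\Phi=\psi^*$ on all of $\mathcal B_n$.

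Finally, $\mathcal B_n$ contains $\hat b_n$ for large $n$, because $S_n\le s_m^2$ is bounded and $a\le w_n\alpha\to0$. Hence $\varphi_n=\psi^*$ for large $n$.\smallskip

\noindent\textbf{Part (a).} Consider a sequence in $\mathcal F_0$. Choose orthogonal matrices $(b_n,B_n)\to(b,B)$ with $M_nb_n=0$. Let $(\hat g_n,\widehat D_n)$ be $T(b_n)$ computed from $(X_n,\widehat\Sigma_n)$, and let $\widehat N_n$ be the corresponding matrix in (\ref{defD}). Let $(g,\Delta)$ and $N$ be the same objects at $(b,B)$, computed from $(E,\Sigma)$. Put
\[
\mu_n:=\Sigma(b)^{-1/2}M_nB_nN,\qquad D_n:=\mu_n+\Delta.
\]
The vector $g\sim N(0,I_k)$ is independent of $\Delta$. By (\ref{inflate}) and Lemma \ref{l:mix}(b), $\E\Phi(g,D_n,w)\le\alpha$. Since $\varphi_n\le\Phi(\hat g_n,\widehat D_n,w_n)$, the upper bound follows once we show that
\begin{equation}\label{couple}
\Phi(\hat g_n,\widehat D_n,w_n)-\Phi(g,D_n,w)\to0\quad\text{almost surely}.
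\end{equation}

The matrix $T(b)$ is linear in $X$, and $M_nb_n=0$. Therefore
\[
\hat g_n\to g,\qquad \widehat D_n=L_n(\mu_n+\Delta_n)\tilde L_n,\qquad\Delta_n\to\Delta,
\]
where $L_n:=\widehat\Sigma_n(b_n)^{-1/2}\Sigma(b)^{1/2}\to I$ and $\tilde L_n:=N^{-1}\widehat N_n\to I$. For any $z\in\R^k$,
\begin{equation}\label{form}
(z,\widehat D_n)=L_n\{(0,\mu_n)+(L_n^{-1}z,\Delta_n)\}\diag(1,\tilde L_n).
\end{equation}
Pass to a subsequence on which Lemma \ref{l:roots} applies to both $\mu_n$ and $(0,\mu_n)$.

Almost surely, $\kappa_m(\widehat D_n)$ and $\kappa_m(D_n)$ have a common limit in $(0,\infty]$. Take $z=\xi$ in (\ref{form}), with $\xi\sim N(0,I_k)$ independent of everything else. Then $\psi(\xi,\widehat D_n)$ and $\psi(\xi,D_n)$ almost surely have a common limit, which is a function of $(\xi,\Delta)$. By Fubini's theorem and bounded convergence, $\pi(\widehat D_n)$ and $\pi(D_n)$ almost surely have a common limit, which is a function of $\Delta$.

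The quantities $a$ and $\tau$ in (\ref{defa}) are continuous functions of $(w,\pi,\kappa_m)$ on $[0,1)\times[0,1]\times(0,\infty]$. For $\tau$ at $\pi=0$, note that $\tau=0$ whenever $\pi\le\alpha\kappa_m/(1+\kappa_m)$. So the two terms in (\ref{couple}) use values of $(a,\tau)$ with a common limit $(a^*,\tau^*)$, which is a function of $\Delta$. By independence of $g$ and $\Delta$, almost surely $\bar F_k(\|g\|^2)\ne a^*$ and $\|g\|\ne r(\tau^*)$. In particular, the two first steps eventually agree.

On the event $\{\|g\|<r(\tau^*)\}$, both shrunken vectors are eventually zero, so both values of $\psi$ are zero. On the event $\{\|g\|>r(\tau^*)\}$, both shrunken vectors converge to $h^*:=h_{\tau^*}(g)$. By Lemma \ref{l:mix}(a), $(h^*,\Delta)$ has a Lebesgue density conditionally on this event. Lemma \ref{l:roots} and (\ref{form}) show that the two values of $\psi$ eventually agree. This proves (\ref{couple}), and the asymptotic size is at most $\alpha$.

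For the reverse inequality, take any element of $\mathcal F_0$ and replace $\Pi_W$ by a fixed matrix of rank $m$. The result is still in $\mathcal F_0$. By part (c) and Lemma \ref{l:lim}(c), its rejection probability tends to $\alpha$. $\square$

\subsection{Proof of Theorem \ref{th:comp}}\label{a:3}

The following lemma plays the role of Lemma 6 in GKM24. Working on the unit sphere removes the need for a condition on an estimator of $\gamma$.

\begin{lemma}\label{l:rob}
Along every sequence in $\mathcal F$, and for every $x<c_\delta$, $\Pb(\varphi_{Rob}=1,\ S_n\le x)\to0$.
\end{lemma}

\noindent\textbf{Proof.} For $b\ne0$ consider the moments
\[
Z_i(Y_{0i},W_i')b=Z_i\widehat U_i'b+n^{-1/2}Z_iZ_i'X_nb.
\]
Let $HAR_n^\circ(b)$ be their AR statistic with centered covariance matrix. It is invariant to nonzero rescaling of $b$, and it equals $HAR_n(\tilde\gamma)$ at $b=(1,-\tilde\gamma')'$.

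The first term on the right has sample mean zero and sample covariance matrix $\widehat Q_n\widehat\Sigma_n(b)\widehat Q_n$. The second has sample mean $n^{-1/2}\widehat Q_nX_nb$ and sample mean square $O_p(n^{-1})\|X_nb\|^2$. On $\{S_n\le x\}$ we have $\|X_n\hat b_n\|=O_p(1)$. Hence $HAR_n^\circ(\hat b_n)=S_n+o_p(1)$ on that event.

Thus, on $\{S_n\le x\}$ and outside an event of vanishing probability, $HAR_n^\circ$ is continuous at $\hat b_n$ and is smaller than $c_\delta$ there. Vectors with nonzero first coordinate are dense, so $HAR_n(\tilde\gamma)<c_\delta$ for some $\tilde\gamma$. Now use (\ref{arar}). $\square$\medskip

We work along a subsequence as in Section \ref{a:lim} and first establish three inclusions.

\emph{If $\Sigma$ is a KP, then $\varphi_{Rob}\le\varphi_{AKP}=\varphi_n$ wpa1, for every $\delta\ge0$.} The equality is Theorem \ref{th:main}(b). For $x<c_\infty$, Lemmas \ref{l:rob} and \ref{l:lim}(b) give
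\[
\limsup\Pb(\varphi_{Rob}>\varphi_{AKP})\le\limsup\Pb(S_n>x,\ \varphi_{AKP}=0)\le\Pb(x\le\kappa_p^*\le c_\infty).
\]
The right side tends to zero as $x\uparrow c_\infty$, because $\kappa_p^*$ has no finite atom.

\emph{If $\sigma_m(M_n)\to\infty$, then $\varphi_{Rob}\le\varphi_n$ wpa1.} The argument is the same, using Theorem \ref{th:main}(c) and Lemma \ref{l:lim}(c).

\emph{If $\delta>0$ and $\eta(\Sigma)\le\eta_0$, then $\varphi_{Rob}\le\varphi_n$ wpa1.} Choose $x$ with
\begin{equation}\label{xchoice}
c_\infty^{1/2}+\omega(\eta(\Sigma))<x^{1/2}<c_\delta^{1/2}.
\end{equation}
By Theorem \ref{th:gauss}(c) and continuity of $\omega$, wpa1 the event $S_n>x$ implies $\varphi_n=1$. Lemma \ref{l:rob} covers the event $S_n\le x$.\smallskip

(a) If $\Sigma$ is a KP, the first inclusion gives $\varphi_{MS}\le\varphi_n$ wpa1, and Theorem \ref{th:main}(a) applies. Otherwise $\varphi_{MS}=\varphi_{Rob}$ wpa1 by Assumption MS, and Assumption RT applies.

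(b) If $\Sigma$ is a KP, use the first inclusion. Otherwise $\varphi_{MS}=\varphi_{Rob}$ wpa1, and the second or the third inclusion applies.

(c) If $\eta(\Sigma)\le\eta_0$, the third inclusion gives $\varphi_{Rob}\le\varphi_n^+\le\varphi_n$ wpa1. If $\eta(\Sigma)>\eta_0$, then $\varphi_n^+=\varphi_{Rob}$ wpa1. The size bound follows from Theorem \ref{th:main}(a) and Assumption RT. In both cases $\varphi_n^+\ge\varphi_{Rob}$ wpa1, which proves the comparison with $\varphi_{MS}$ when $\eta(\Sigma)>0$. When $\eta(\Sigma)=0$, we have $\varphi_n^+=\varphi_n\ge\varphi_{MS}$ wpa1.

(d) Here $\varphi_n^+=\varphi_n\ge\varphi_{Rob}=\varphi_{MS}$ wpa1. Let $M:=\lim M_n$, take $x$ as in (\ref{xchoice}), and take $x'\in(x,c_\delta)$. On $\{x<S_n<x'\}$ we have $\varphi_n=1$ and $\varphi_{Rob}=0$, except with vanishing probability. The statistic $S=S(X,\Sigma)$ is continuous, so
\[
\liminf(\E\varphi_n-\E\varphi_{MS})\ge\Pb\{x<S(M+E,\Sigma)<x'\}.
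\]
As a function of $X$, $S$ is homogeneous of degree two and positive at matrices of rank $p$. The set $\{X:x<S(X,\Sigma)<x'\}$ is therefore open and nonempty. It has positive probability because $\Sigma$ is pd. $\square$

\end{document}
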